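\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newenvironment{Note}{\par\medskip\noindent\em\small Note: }{\par\medskip}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}

\begin{document}

\title{\LARGE \bf Constructing Optimal Binary AIFV-$2$ Codes in $O(n^2 b)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary AIFV-$2$ code switches between two code trees and permits a decoding delay of two bits. In return it can compress better than a Huffman code. For a source with $n$ symbols and $b$-bit probabilities, Golin and Harb showed how to construct an optimal binary AIFV-$2$ code in $O(n^5b)$ time, and later in $O(n^3b)$ time. Both algorithms fill dynamic programming tables of size $\Theta(n^3)$.

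This paper gives a deterministic algorithm that uses $O(n^2b)$ time and $O(n^2)$ space. As in the earlier bounds, numbers of $O(b)$ bits are stored and operated on at unit cost. We first prove that the penalty for switching trees can be taken in $[1/3,1/2]$. In this range one family of inequalities describing code trees can be almost entirely discarded. What remains is a two-dimensional dynamic program with a Monge structure.

We then reduce $(\min,+)$-convolution to the problem. For $0<\epsilon\le1$, an $O(n^{2-\epsilon}b^{O(1)})$ time algorithm for the optimal average codeword length would compute the $(\min,+)$-convolution of two integer sequences of length $N$ in $N^{2-\epsilon/2}$ time, up to factors polylogarithmic in $N$ and in the magnitude of the entries.
\end{abstract}

\section{INTRODUCTION}

Huffman's algorithm finds, in $O(n\log n)$ time, the best code for a memoryless source with $n$ symbols, provided that the code uses a single tree. Yamamoto, Tsuchihashi and Honda \cite{YTH} showed that a smaller average length is often possible if the encoder may switch between trees and the decoder may look slightly ahead. Their binary \emph{Almost Instantaneous Fixed-to-Variable} codes use two trees and have a delay of at most two bits. These codes are the case $m=2$ of the binary AIFV-$m$ codes of \cite{HYH}. Their redundancy is at most $1/2$ \cite{HYH}, and no binary code with finitely many code tables and a two-bit delay is better than the best of them \cite{HI}.

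The known constructions of optimal AIFV-$2$ codes have two layers. The inner layer receives a \emph{penalty} $x$, charged whenever the encoder is sent to the second tree, and optimizes each tree separately. The outer layer looks for the correct penalty. In \cite{YTH} the inner layer was an integer program and the outer layer was only known to terminate. Iwata and Yamamoto \cite{IY} replaced the integer program by an $O(n^5)$ time Dynamic Program (DP), which grows a tree level by level in the manner of \cite{GR}. Golin and Harb \cite{GH} identified the correct penalty as the intersection of two lower envelopes and located it with $O(b)$ calls to the DP, where $b$ is the number of bits in an input probability. This gave the first polynomial bound, $O(n^5b)$. They later used range minimum queries to evaluate the DP in $O(n^3)$ time \cite{GHrmq}. The resulting $O(n^3b)$ bound is, to our knowledge, the best published one. The later papers \cite{GP22,GP24,DGZ} extend these methods to $m>2$.

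The DP of \cite{GHrmq} already spends constant amortized time on each table entry, so a faster algorithm needs a smaller table. The table has three dimensions because three numbers describe a tree cut at a given level: the number of symbols still to be placed and the numbers of nodes available on each of the next two levels.

The main result of this paper, Theorem \ref{thm:main}, is a deterministic algorithm that constructs an optimal binary AIFV-$2$ code in $O(n^2b)$ time and $O(n^2)$ space, with $O(b)$-bit numbers counted at unit cost. The algorithm forgets one of the three coordinates, and so it may produce a sequence of level counts that does not describe any tree. We show that, if the penalty is at least $1/3$, such a sequence can be repaired at no cost unless some constraint is violated by \emph{exactly one}. That event can be excluded by storing two solutions in each table entry. We also show that the correct penalty can always be taken to be at least $1/3$.

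Our second result, Theorem \ref{thm:reduction} with Corollary \ref{cor:conv}, shows what further progress would entail. Any algorithm running in $O(n^{2-\epsilon}b^{O(1)})$ time yields a truly subquadratic algorithm for integer $(\min,+)$-convolution. This is a reduction, and we do not claim an unconditional lower bound.

Several of our tools come from earlier work. The outer layer is the binary search of \cite{GH}, started on a shorter interval. Viewing a codeword as a sequence of separately purchased steps goes back to the coin collector's problem of Larmore and Hirschberg \cite{LH}. Describing code trees by sequences of counts, optimizing over a larger class of sequences, and exploiting the Monge property were used for prefix-free codes in \cite{LP,BGLR}.

Section \ref{sec:prelim} defines the codes and recalls the lower envelope formulation. Section \ref{sec:structure} bounds the penalty and proves the repair lemma. Section \ref{sec:alg} develops the algorithm and Section \ref{sec:reduction} gives the reduction. Section \ref{sec:conc} lists some remaining questions.

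\section{Preliminaries and Previous Work on Binary AIFV-$2$ Codes}
\label{sec:prelim}

The source has $n\ge2$ symbols. It is convenient to number them from lightest to heaviest, so their probabilities satisfy
$$0<p_1\le p_2\le\cdots\le p_n,\qquad \sum_{i=1}^n p_i=1.$$
Each $p_i$ is an integer multiple of $2^{-b}$, which forces $b\ge\log_2n$. Set $S(k)=p_1+\cdots+p_k$ for $0\le k\le n$. The function $S$ is convex.

Code trees are finite and have four kinds of nodes.
\begin{itemize}
\item A \emph{leaf} carries a symbol and has no children.
\item A \emph{master} carries a symbol. Its only continuation is the path $00$ to its \emph{grandchild}. The ``slave'' in the middle of this path will not be counted as a node.
\item A \emph{complete} node carries no symbol and has two children.
\item An \emph{unused} node carries no symbol and has no children.
\end{itemize}
A \emph{type-$0$ tree} has a single root, which may be a master, as in \cite{HYH}. A \emph{type-$1$ tree} consists of two subtrees, attached at the strings $1$ and $01$. In a tree of either type each symbol occurs exactly once. The \emph{level} of a node in a type-$s$ tree is its depth minus $s$. Thus a type-$s$ tree has one root on level $0$ and $s$ further roots on level $1$. A tree is \emph{full} if it has no unused node. A full tree has no node below level $2n-2$.

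A binary AIFV-$2$ code is a pair $(T_0,T_1)$ in which $T_s$ has type $s$. The first symbol of a message is encoded with $T_0$. Each later symbol is encoded with $T_0$ if the previous codeword ended at a leaf, and with $T_1$ if it ended at a master. See \cite{YTH,HYH} for the decoder.

Let $L(T)$ be the average codeword length of $T$. Let $q_0(T)$ and $q_1(T)$ be the total probabilities of its leaves and of its masters. The average length of the code is
$$L_{AIFV}(T_0,T_1)=P_0L(T_0)+P_1L(T_1),\qquad P_1=1-P_0=\frac{q_1(T_0)}{q_1(T_0)+q_0(T_1)},$$
where $P_1=0$ if $q_1(T_0)=0$. A code is \emph{optimal} if it minimizes $L_{AIFV}$.

We say that a leaf on level $d$ is in \emph{position} $2d$ and that a master on level $d$ is in position $2d+1$. Given a penalty $x\in[0,1]$, set
$$c_{2d}=d,\qquad c_{2d+1}=d+x,\qquad \gamma_j=c_j-c_{j-1}=\begin{cases}x&j\text{ odd},\\1-x&j\text{ even}.\end{cases}$$
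If symbol $i$ has position $\pi_i$ in the type-$s$ tree $T$, define
$$\Cost_x(T)=\sum_ip_ic_{\pi_i}=L(T)-s+xq_1(T).$$
Let $F_s(x)$ be the minimum of $\Cost_x(T)$ over all type-$s$ trees. These definitions make sense for any set $Y$ of symbols with positive weights, and we then write $F_s(x;Y)$.

\begin{lem}\label{lem:full}
A tree with at least two symbols can be changed, in time linear in its size, into a full tree of the same type without increasing the position of any symbol.
\end{lem}
\begin{proof}
Prune from the bottom up. A complete node with an unused child is replaced by the subtree of its other child, and a master with an unused grandchild becomes a leaf. Afterwards, only a root of a type-$1$ tree can be unused. If the level-$0$ root is unused, move the other subtree up to it. If the level-$1$ root is now unused, then the level-$0$ root is complete or a master. Move the subtree of one of its children, or of its grandchild, to the level-$1$ root and prune once more.
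\end{proof}

\begin{Note}
Published definitions differ in how much waste they permit in a tree. Wasted branches and redundant one-child nodes can be expressed using unused nodes. Since $c_j$ is nondecreasing in $j$, the value $F_s(x)$ is attained by a full tree. Our algorithm outputs full trees, so these differences do not affect the results.
\end{Note}

Following \cite{GH}, associate with trees $T_0$ and $T_1$ the lines
$$f_{T_0}(x)=L(T_0)+xq_1(T_0),\qquad g_{T_1}(x)=L(T_1)-xq_0(T_1).$$
On $[0,1]$ their lower envelopes are
\begin{equation}\label{eq:env}
E_0(x)=F_0(x),\qquad E_1(x)=F_1(x)+1-x.
\end{equation}
There are finitely many full trees, so both envelopes are continuous and piecewise linear. The next lemma is the optimality criterion of \cite{YTH}, in the geometric form given in \cite{GH}.

\begin{lem}[\cite{YTH,GH}]\label{lem:opt}
Suppose that $x^*\in[0,1]$ and $E_0(x^*)=E_1(x^*)$. For $s=0,1$, let $T_s$ be a type-$s$ tree minimizing $\Cost_{x^*}$. Then $(T_0,T_1)$ is optimal and its average length is $E_0(x^*)$.
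\end{lem}
\begin{proof}
Every code $(T_0',T_1')$ satisfies $P_0q_1(T'_0)=P_1q_0(T'_1)$. Hence its average length equals $P_0f_{T'_0}(x^*)+P_1g_{T'_1}(x^*)$. This is at least $E_0(x^*)$, with equality for $(T_0,T_1)$.
\end{proof}

\section{Profiles and the Structure of Binary AIFV-$2$ Codes}
\label{sec:structure}

\subsection{Locating the Intersection of the Envelopes}

It was proved in \cite{GH} that the envelopes meet in $(0,1]$. We need the following sharper statement.

\begin{lem}\label{lem:range}
$E_0(1/3)\le E_1(1/3)$ and $E_0(1/2)\ge E_1(1/2)$.
\end{lem}
\begin{proof}
First let $x=1/3$. By \eqref{eq:env}, it suffices to show that every nonempty set $Y$ of symbols, of total weight $W$, satisfies
$$F_0(x;Y)\le F_1(x;Y)+\tfrac23W.$$
We use induction on $|Y|$. If $|Y|=1$, both minima are $0$. Otherwise take a full type-$1$ tree of minimum cost and consider its level-$0$ root.
\begin{itemize}
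\item[(a)] \emph{The root is complete.} Then three subtrees hang from level $1$. Build a type-$0$ tree with the heaviest of them on level $1$ and the other two on level $2$. The cost increases by at most $2W/3$.
\item[(b)] \emph{The root is a leaf of weight $p$.} If $p\le2W/3$, make this leaf the sibling of the level-$1$ root. This gives a type-$0$ tree and increases the cost by $p$. If $p>2W/3$, make the leaf a master and make the other root its grandchild. The cost increases by $p/3+(W-p)<5W/9$.
\item[(c)] \emph{The root is a master of weight $p$.} The set $Y'$ of remaining symbols hangs from one node on level $1$ and one on level $2$, so
$$F_1(x;Y)\ge p/3+(W-p)+F_1(x;Y').$$
Build a type-$0$ tree whose root has, as its children, a leaf of weight $p$ and a minimum cost type-$0$ tree for $Y'$. By induction, its cost is
$$W+F_0(x;Y')\le W+F_1(x;Y')+\tfrac23(W-p)\le F_1(x;Y)+\tfrac23W.$$
\end{itemize}

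Now let $x=1/2$. We must show that $F_1(x)\le F_0(x)-1/2$. Take a full type-$0$ tree of minimum cost. If its root is complete, lift the heavier subtree to level $0$ and leave the other on level $1$. If its root is a master of weight $p$, make it a leaf and lift its grandchild to level $1$, which saves $p/2+(1-p)$. In both cases the result is a type-$1$ tree and the saving is at least $1/2$.
\end{proof}

\subsection{Profiles}

Fix $s\in\{0,1\}$. Given an assignment of positions to the symbols, let $t_j$ be the number of symbols whose position is at least $j$. The sequence $t=(t_0,t_1,\ldots)$ is the \emph{profile} of the assignment. It is nonincreasing and eventually zero, and $t_0=n$.

For any integer sequence $t$, monotone or not, define
\begin{equation}\label{eq:phi}
\begin{aligned}
v_0&=s,&\qquad v_{d+1}&=t_{2d+1}-t_{2d+2},\\
\varphi_0&=1-t_0+t_2,&\varphi_{d+1}&=2\varphi_d+v_d-t_{2d+2}+t_{2d+4}.
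\end{aligned}
\end{equation}
In a profile, $t_{2d}-t_{2d+2}$ is the number of symbols on level $d$, and $v_{d+1}$ of them are masters.

\begin{lem}\label{lem:real}
An assignment of positions is realized by a type-$s$ tree if and only if $\varphi_d\ge0$ for all $d$. If so, and all positions are at most $\ell$, such a tree can be built in $O(n(\ell+1))$ time. In a full tree, $\varphi_d$ is the number of complete nodes on level $d$.
\end{lem}
\begin{proof}
Given a tree, expand each unused node into an infinite binary tree of complete nodes. The nodes on level $d+1$ are the children of the complete nodes on level $d$, together with $v_d$ others. These others are the grandchildren of the masters on level $d-1$ or, if $d=0$, the $s$ extra roots. By induction, $\varphi_d$ is the number of complete nodes on level $d$, and so it is nonnegative.

Conversely, suppose that every $\varphi_d\ge0$. Build the tree from the top down, making every node that receives no symbol complete. The same count shows that each level has enough nodes for its symbols. Stop when all symbols are placed, or when some level has $n$ nodes without a symbol. In the latter case, give each remaining symbol a path of its own below one of these nodes. All loose ends become unused nodes. Every level has $O(n)$ nodes.
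\end{proof}

Define
$$\Cost_x(t)=\sum_{j\ge1}\gamma_jS(t_j).$$
The symbols in positions at least $j$ have total probability at least $S(t_j)$. Therefore
\begin{equation}\label{eq:profilecost}
\Cost_x(t)\le\Cost_x(T)\qquad\text{if $t$ is the profile of $T$.}
\end{equation}

Monotonicity of a profile consists of two families of inequalities. The inequalities $t_{2d+1}\ge t_{2d+2}$ say that no level has a negative number of masters, and the inequalities $t_{2d}\ge t_{2d+1}$ say the same about leaves. We now discard nearly all of the second family.

\begin{defn}
A \emph{relaxed profile} of type $s$ is an eventually zero sequence of integers $t_j\in\{0,\ldots,n\}$, with $t_0=n$, such that for all $d\ge0$,
\begin{itemize}
\item[$(R_1)$] $\varphi_d\ge0$;
\item[$(R_2)$] $t_{2d+1}\ge t_{2d+2}$;
\item[$(R_3)$] $t_{2d+1}\ne t_{2d}+1$.
\end{itemize}
\end{defn}

So a level of a relaxed profile may have $-2$, $-3,\ldots$ leaves, but it may not have $-1$.

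\begin{Note}
Condition $(R_3)$ cannot be omitted from the next lemma. Take the unnormalized weights $1,1,1,4$ with $s=0$ and $x=1/3$. The sequence $(4,4,3,4,3,3,3,0,\ldots)$ satisfies $(R_1)$ and $(R_2)$ and costs $35/3$, while the best tree costs $12$.
\end{Note}

\subsection{Repairing a Relaxed Profile}

\begin{lem}\label{lem:repair}
Let $1/3\le x\le1$ and let $t$ be a relaxed profile of type $s$ with $t_j=0$ for $j>\ell$. A full type-$s$ tree $T$ with $\Cost_x(T)\le\Cost_x(t)$ can be constructed in $O(n(\ell+1))$ time.
\end{lem}
\begin{proof}
Call the move from position $j-1$ to position $j$ \emph{step $j$}. Say that symbol $i$ \emph{owns} the steps in
$$J_i=\{j\ge1:t_j\ge i\}.$$
Then $J_1\supseteq J_2\supseteq\cdots\supseteq J_n$, step $j$ has exactly $t_j$ owners, and
$$\Cost_x(t)=\sum_ip_i\sum_{j\in J_i}\gamma_j.$$
We will exchange steps until every symbol $i$ owns a set of the form $\{1,\ldots,\pi_i\}$. No exchange will increase the double sum above or decrease any $\varphi_d$, where $\varphi$ is computed from the current numbers of owners. Lemmas \ref{lem:real} and \ref{lem:full}, applied to the positions $\pi_i$, then finish the proof.

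\medskip\noindent\emph{The effect of a step.}
By \eqref{eq:phi}, increasing $t_j$ by one adds a fixed vector $V_j$ to $(\varphi_0,\varphi_1,\ldots)$. The vectors $V_{2d+1}$ and $V_{2d+2}$ vanish before coordinate $d$. From coordinate $d$ onwards they are
$$V_{2d+1}=(0,0,1,2,4,8,\ldots),\qquad V_{2d+2}=(1,1,1,2,4,8,\ldots).$$
Comparing coordinatewise, $V_j\ge V_{j+2}\ge0$ and $V_{2d+2}\ge V_{2d+1}$. Moreover, for $d\ge1$,
\begin{equation}\label{eq:V}
V_{2d-1}\ge2V_{2d+1},\qquad V_{2d}\ge V_{2d+1}+V_{2d+2}.
\end{equation}
We claim that, for $d\ge1$, $r\ge1$ and $0\le\pi\le2d-1$,
\begin{equation}\label{eq:shift}
\sum_{j=\pi+1}^{\pi+r}V_j\ \ge\ V_{2d+1}+\sum_{j=2d+1}^{2d+r}V_j.
\end{equation}
Since $V_j\ge V_{j+2}$, only $\pi=2d-2$ and $\pi=2d-1$ need to be checked. For $\pi=2d-2$, apply the first inequality of \eqref{eq:V} to the first term on the left, and $V_j\ge V_{j+2}$ to the other terms. For $\pi=2d-1$, cancelling common terms leaves $V_{2d}\ge V_{2d+1}+V_{2d+r}$. This follows from the second inequality of \eqref{eq:V}, because $V_{2d+r}\le V_{2d+2}$.

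\medskip\noindent\emph{Runs.}
Split each $J_i$ into maximal runs of consecutive integers. Initialize $\pi_i$ to the length of the run starting at $1$, or to $0$ if there is none. Call all other runs \emph{stray}. By $(R_2)$, a stray run starts at an odd step $2d+1$ with $d\ge1$. The symbols with a stray run starting at $2d+1$ are those with $t_{2d}<i\le t_{2d+1}$. By $(R_3)$, the number of such runs is not $1$.

Process $d=1,2,\ldots$ in order. Partition the stray runs starting at $2d+1$ into groups of the three kinds below. In each group, delete the runs and let one of their owners \emph{advance}. Advancing symbol $i$ by $r$ means giving it the steps $\pi_i+1,\ldots,\pi_i+r$ and then increasing $\pi_i$ by $r$.
\begin{itemize}
\item[$(G_1)$] A single run of length $r\ge2$. Its owner advances by $2\lfloor r/2\rfloor$.
\item[$(G_2)$] A run of length $r\ge1$, and a run of length $1$ whose owner is at least as heavy. The owner of the first run advances by $r$.
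\item[$(G_3)$] Three runs of length $1$. The lightest owner advances by $2$.
\end{itemize}
Such a partition exists. If the number of runs of length $1$ is not $1$, split them into pairs and triples. If it is $1$, there is also a longer run. The $J_i$ are nested, so the owner of the longer run has the smaller index, and the two runs form a group $(G_2)$. Every remaining run forms a group $(G_1)$.

When a run of symbol $i$ starting at $2d+1$ is processed, we have $\pi_i\le2d-1$. For the symbol's first stray run this holds because step $2d$ is not in $J_i$. Processing a run of length $r$ advances its owner by at most $r+1$, so afterwards $\pi_i\le2d+r$. The symbol's next run starts at some $2d'+1\ge2d+r+2$, and hence $\pi_i\le2d'-1$. Thus \eqref{eq:shift} applies to every advance.

\medskip\noindent\emph{No $\varphi_d$ decreases.}
For $(G_2)$, and for $(G_1)$ with $r$ even, this is immediate from \eqref{eq:shift}. For $(G_1)$ with $r$ odd, apply \eqref{eq:shift} with $r-1$ and use $V_{2d+r}\le V_{2d+1}$. For $(G_3)$, the two new steps contribute at least $2V_{2d+1}+V_{2d+2}\ge3V_{2d+1}$.

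\medskip\noindent\emph{The cost does not increase.}
Per unit of weight, two consecutive steps cost exactly $1$, and a single step costs at most $\max(x,1-x)\le2x$. A stray run of length $r$ costs $\lfloor r/2\rfloor$, plus $x$ if $r$ is odd. This settles $(G_1)$. In $(G_2)$, the advance exceeds the cost of the first run by at most $x$ per unit of weight, and deleting the second run saves at least that much. In $(G_3)$, if the lightest owner has weight $p$, the advance costs $p$ and the deleted runs cost at least $3xp\ge p$.

\medskip
All runs can be listed and processed in $O(n(\ell+1))$ time, and the final positions are at most $\ell$.
\end{proof}

\section{An $O(n^2b)$ Time Algorithm for Constructing Binary AIFV-$2$ Codes}
\label{sec:alg}

Until Section \ref{subsec:search}, the penalty $x\in[1/3,1]$ is fixed.

\subsection{A Shortest Path Problem on $O(n^2)$ Vertices}

Define a directed graph whose vertices are the integer pairs $(y,v)$ with $0\le v\le y\le n-1$. For an ordered pair $e$ of distinct vertices $(y,v)$, $(y',v')$, set
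$$a(e)=2y-v-y',\qquad k(e)=a(e)+v'.$$
The pair $e$ is an edge if
$$y'\le y-v\qquad\text{and}\qquad k(e)\le n.$$
In that case $0\le a(e)\le k(e)$, and the cost of $e$ is
$$xS(k(e))+(1-x)S(a(e)).$$
Every edge decreases $y$, except for edges from $(y,0)$ to $(y,v')$ with $v'\ge1$. So the graph is acyclic, and every path has at most $2n$ edges and costs at most $2n$.

A path is \emph{admissible} if it ends at $(0,0)$ and $k(e')\ne a(e)+1$ whenever edge $e'$ immediately follows edge $e$.

\begin{lem}\label{lem:path}
The minimum cost of an admissible path starting at $(n-1,s)$ is $F_s(x)$. Given a path of that cost, a full type-$s$ tree of cost $F_s(x)$ can be constructed in $O(n^2)$ time.
\end{lem}
\begin{proof}
Let $T$ be a full type-$s$ tree of cost $F_s(x)$ and let $t$ be its profile. Set $y_d=t_{2d+2}-\varphi_d$. From \eqref{eq:phi}, $(y_0,v_0)=(n-1,s)$ and
\begin{equation}\label{eq:change}
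t_{2d+2}=2y_d-v_d-y_{d+1},\qquad t_{2d+1}=t_{2d+2}+v_{d+1}.
\end{equation}
In particular $y_d-v_d-y_{d+1}=\varphi_d\ge0$.

Consider the $\varphi_d$ complete nodes on level $d$ and the $v_d$ nodes on level $d+1$ that are not their children. Their subtrees are disjoint, and each contains a symbol on level $d+1$ or deeper. Hence $t_{2d+2}\ge\varphi_d+v_d$, that is, $y_d\ge v_d$. So every $(y_d,v_d)$ is a vertex.

If $(y_{d+1},v_{d+1})=(y_d,v_d)$, then $\varphi_d=v_d=v_{d+1}=0$. The tree then has no node below level $d$, so $y_d=0$. Thus the sequence $(y_d,v_d)$ follows edges until it reaches $(0,0)$, where it stays. By \eqref{eq:change}, its edge $e_d$ has $k(e_d)=t_{2d+1}$ and $a(e_d)=t_{2d+2}$. The path is admissible because $t$ is nonincreasing. Its cost is $\Cost_x(t)$, which is at most $F_s(x)$ by \eqref{eq:profilecost}.

Conversely, take an admissible path with vertices $(y_0,v_0)=(n-1,s)$, $(y_1,v_1),\ldots$, and continue it by repeating $(0,0)$. Set $t_0=n$ and define the other $t_j$ by \eqref{eq:change}. Then $t$ has the same cost as the path, takes values in $\{0,\ldots,n\}$, and satisfies $(R_2)$ and $(R_3)$. We have $\varphi_0=t_2-y_0$. If $\varphi_d=t_{2d+2}-y_d$, then
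$$\varphi_{d+1}=t_{2d+4}-(2y_d-v_d-t_{2d+2})=t_{2d+4}-y_{d+1}.$$
So $\varphi_d=t_{2d+2}-y_d=y_d-v_d-y_{d+1}\ge0$ for all $d$, and $t$ is a relaxed profile. Lemma \ref{lem:repair}, with $\ell=4n$, gives a full tree that costs no more than the path. Both statements follow.
\end{proof}

\subsection{Selection in a Monge Matrix with Marked Entries}

A matrix $M$ is \emph{Monge} if $M[a,c]+M[a',c']\le M[a,c']+M[a',c]$ whenever $a<a'$ and $c<c'$. Suppose that $M$ has $m$ rows and $q$ columns and that any entry can be evaluated in $O(1)$ time. The SMAWK algorithm \cite{SMAWK} then finds the leftmost minimum of every row in $O(m+q)$ total time. Kravets and Park \cite{KP} extended this to any fixed number of smallest entries per row. Because of the admissibility condition, we need a version in which some entries are excluded.

\begin{lem}\label{lem:monge}
Fix an integer $r\ge0$. Let $M$ be as above and suppose that at most one given entry of each column is \emph{marked}. The $r$ smallest unmarked entries of every row (all of them, if there are fewer than $r$) can be found in $O(m+q)$ total time.
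\end{lem}
\begin{proof}
We use induction on $r$; the case $r=0$ is trivial. Say that one column \emph{beats} another in a row if its entry is smaller, with ties won by the left column. If $c<c'$, then $M[a,c']-M[a,c]$ is nonincreasing in $a$. So if $c'$ beats $c$ in some row, it does so in all later rows, and if $c$ beats $c'$, it does so in all earlier rows.

Run SMAWK, ignoring the marks. Let $\chi_1<\cdots<\chi_h$ be the columns that contain leftmost row minima, and let $I_j$ be the set of rows whose leftmost minimum is in $\chi_j$. The $I_j$ are consecutive intervals, in increasing order. Consequently,
\begin{itemize}
\item[$(*)$] in a row of $I_j$, column $\chi_i$ beats every column to its left if $i\le j$, and every column to its right if $i\ge j$.
\end{itemize}
Call a row of $I_j$ \emph{special} if it has a mark in some column $\chi_i$ with $|i-j|<r$.

In a row of $I_j$ that is not special, the smallest unmarked entry is in column $\chi_j$. By $(*)$, the next $r-1$ lie between columns $\chi_{j-r+1}$ and $\chi_{j+r-1}$ inclusive, where an index out of range stands for the border of $M$. Apply the induction hypothesis to the submatrix formed by these rows and these columns, with $\chi_j$ removed. Each row lies in at most one such submatrix and each column in $O(r)$ of them, so the total time is $O(m+q)$.

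In a special row of $I_j$, scan the entries leftwards from $\chi_j$. Stop at the border, or when $r$ unmarked entries have been seen in the columns $\chi_j,\chi_{j-1},\ldots$. Scan rightwards in the same way. By $(*)$, the required entries are among those scanned.

To bound the scanning time, let \emph{gap $g$} consist of the columns from $\chi_g$ to $\chi_{g+1}$, for $0\le g\le h$. Suppose that a leftward scan from $\chi_j$ continues past $\chi_{g+1}$ into gap $g$. If $j\ge g+r$, its row has a mark in one of $\chi_{g+1},\ldots,\chi_{g+r}$, since otherwise the scan would have stopped. If $j<g+r$, we use the mark that makes the row special. Either way the row has a mark in a column $\chi_i$ with $|i-g|\le2r$. The same conclusion holds for rightward scans. Each column has at most one mark, so at most $4r+1$ rows scan any gap. The scans therefore take $O(m+q)$ time.
\end{proof}

\subsection{An $O(n^2)$ Time Dynamic Program}

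The \emph{head} of a path is the value $k(e)$ of its first edge. The empty path at $(0,0)$ has head $0$. Let $\calP(y,v)$ be the set of admissible paths starting at $(y,v)$. Let $\OPT(y,v\mid a)$ be the minimum cost of a path in $\calP(y,v)$ whose head is not $a+1$, or $\infty$ if there is none.

Consider any finite set of items, each with a cost and a head. A \emph{summary} of the set consists of a cheapest item, together with a cheapest item among those with a different head, as far as these exist. A summary provides, for any given $k$, a cheapest item whose head is not $k$. It follows that a summary of the union of two sets can be computed from their summaries in $O(1)$ time. It also follows that a summary of $\calP(y,v)$ gives each value $\OPT(y,v\mid a)$ in $O(1)$ time.

The cost of an edge $e$ depends only on $a(e)$ and on the vertex it enters. We use this to share work between edges. For $0\le a\le n$, let $\calQ(y',a)$ contain one item for each $v'$ with $0\le v'\le\min(y',n-a)$ and $\OPT(y',v'\mid a)<\infty$. This item has head $a+v'$ and cost
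\begin{equation}\label{eq:item}
xS(a+v')+(1-x)S(a)+\OPT(y',v'\mid a).
\end{equation}
For all other $a$, let $\calQ(y',a)=\emptyset$. Finally, set
$$\calR(K,j)=\bigcup_{y'=0}^{j}\calQ(y',K-y'),\qquad\calR(K,-1)=\emptyset.$$
Algorithm \ref{alg:dp} computes summaries of all these sets. Each stored item keeps a pointer to the stored path that continues it.

\begin{algorithm}[t]
\caption{Computing minimum cost trees for a fixed penalty $x\in[1/3,1]$}\label{alg:dp}
\begin{algorithmic}[1]
\State Summarize $\calP(0,0)$ by the empty path
\For{$y=0,\ldots,n-1$}
\If{$y\ge1$}
\State For $1\le v\le y$, summarize $\calP(y,v)$ by the summary of $\calR(2y-v,y-v)$
\State Summarize $\calP(y,0)$ from $\calR(2y,y-1)$ and the edges $(y,0)\to(y,v')$
\EndIf
\State Summarize $\calQ(y,a)$ for all $0\le a\le n$, using Lemma \ref{lem:monge}
\State For $0\le K\le2n$, summarize $\calR(K,y)=\calR(K,y-1)\cup\calQ(y,K-y)$
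\EndFor
\State For $s=0,1$, convert the cheapest path in $\calP(n-1,s)$ into a tree $T_s(x)$, using Lemma \ref{lem:path}
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:dp}
For $1/3\le x\le1$, Algorithm \ref{alg:dp} finds full trees $T_0(x)$ and $T_1(x)$, of costs $F_0(x)$ and $F_1(x)$, in $O(n^2)$ time and space.
\end{lem}
\begin{proof}
Let $v\ge1$. The edges leaving $(y,v)$ go to the vertices $(y',v')$ with $y'\le y-v$ and $a+v'\le n$, where $a=2y-v-y'$. A cheapest admissible path beginning with such an edge has head $a+v'$ and cost \eqref{eq:item}. So the items of $\calR(2y-v,y-v)$ represent one cheapest path of $\calP(y,v)$ for each possible first edge. This justifies Line 4.

For $v=0$, the same argument covers the edges with $y'\le y-1$. The other edges lead to vertices $(y,v')$ with $v'\ge1$, whose summaries were computed in Line 4, and they are examined one at a time. This justifies Line 5. Lines 4, 5 and 7 take $O(n)$ time for each $y$.

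It remains to implement Line 6 in $O(n)$ time. The items of $\calQ(y,a)$ have distinct heads, so a summary consists of the two cheapest items. Extend $S$ by setting $S(k)=1+10n(k-n)$ for $k>n$; it remains convex. For each $v$ with $\calP(y,v)\ne\emptyset$, let $G(v)$ be the cost of the stored cheapest path from $(y,v)$, and set
$$M[a,v]=xS(a+v)+(1-x)S(a)+G(v),\qquad0\le a\le n.$$
By the convexity of $S$, this matrix is Monge when its columns are listed in decreasing order of $v$. Mark the entry $(a,v)$ if the stored cheapest path from $(y,v)$ has head $a+1$. Each column then has at most one mark.

An unmarked entry with $a+v\le n$ equals the cost \eqref{eq:item} of the corresponding item, and is at most $2n+1$. An entry with $a+v>n$ is at least $10n/3>2n+1$. Apply Lemma \ref{lem:monge} with $r=2$ and discard any returned entry with $a+v>n$. For every $a$, this leaves the two cheapest items of $\calQ(y,a)$ that correspond to unmarked entries. There are at most $n$ marked entries in total, and their items are evaluated directly from \eqref{eq:item}. Merging the two lists for each $a$ completes Line 6 in $O(n)$ time.

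Line 8 is correct, and takes $O(n^2)$ time, by Lemma \ref{lem:path}.
\end{proof}

\subsection{The Binary Search}
\label{subsec:search}

We now insert Algorithm \ref{alg:dp} into the binary search of \cite{GH}. Lemma \ref{lem:range} permits starting from $[1/3,1/2]$, so every call stays in the range covered by Lemma \ref{lem:dp}. The result is Algorithm \ref{alg:search}.

\begin{algorithm}[t]
\caption{An $O(n^2b)$ algorithm for constructing an optimal binary AIFV-$2$ code}\label{alg:search}
\begin{algorithmic}[1]
\State $l\leftarrow1/3$; $r\leftarrow1/2$
\For{$2b$ iterations}
\State $x\leftarrow(l+r)/2$; compute $E_0(x)$ and $E_1(x)$ with Algorithm \ref{alg:dp}
\State \textbf{if} $E_0(x)\le E_1(x)$ \textbf{then} $l\leftarrow x$ \textbf{else} $r\leftarrow x$
\EndFor
\State Compute $T_0(l)$, $T_1(l)$, $T_0(r)$, $T_1(r)$ with Algorithm \ref{alg:dp}
\State From their four lines, find $x^*\in[l,r]$ with $E_0(x^*)=E_1(x^*)$
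\State For $s=0,1$, return whichever of $T_s(l)$, $T_s(r)$ has the smaller $\Cost_{x^*}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let a source have $n\ge2$ symbols whose probabilities are positive integer multiples of $2^{-b}$. Algorithm \ref{alg:search} deterministically constructs an optimal binary AIFV-$2$ code. It performs $O(n^2b)$ operations on $O(b)$-bit integers and stores $O(n^2)$ such integers.
\end{thm}
\begin{proof}
By Lemma \ref{lem:range}, the inequalities $E_0(l)\le E_1(l)$ and $E_0(r)\ge E_1(r)$ hold initially, and the loop preserves them. By continuity, $[l,r]$ always contains a point at which the envelopes meet. After the loop, $r-l<2^{-2b}$.

The spacing argument of \cite{GH} now applies. The lines defining $E_s$ have slopes and intercepts that are multiples of $2^{-b}$, and their slopes differ by at most $1$. Each point at which $E_s$ changes slope is therefore a fraction with denominator at most $2^b$. Two distinct such fractions differ by at least $2^{-2b}$, so $[l,r]$ contains at most one of them. It follows that, on $[l,r]$, the envelope $E_s$ is the minimum of the lines of $T_s(l)$ and $T_s(r)$.

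Hence $E_1-E_0$ has at most three known linear pieces on $[l,r]$, and Line 6 takes $O(1)$ operations. The trees returned in Line 7 minimize $\Cost_{x^*}$, so they form an optimal code by Lemma \ref{lem:opt}.

There are $2b+2$ calls to Algorithm \ref{alg:dp}, and they can reuse the same space. In each call, $x$ is a multiple of $2^{-2b}/6$. All costs are thus multiples of $2^{-3b}/6$ of magnitude $O(n^2)$. Since $n\le2^b$, they are $O(b)$-bit integers after scaling.
\end{proof}

\section{A Reduction from $(\min,+)$-Convolution}
\label{sec:reduction}

The algorithm above examines two coordinates, each with about $n$ values. This section shows that AIFV-$2$ codes can encode a search over two independent indices of nearly that range.

\begin{thm}\label{thm:reduction}
Let $N\ge2$ and $U\ge1$ be integers. Let $A[0..N-1]$, $B[0..N-1]$ and $C[0..2N-2]$ be integer arrays with entries in $[-U,U]$, and set
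$$\mu=\min_{0\le\sigma,\tau<N}\bigl(A[\sigma]+B[\tau]+C[\sigma+\tau]\bigr).$$
In $N\log^{O(1)}(NU)$ time one can construct a source with
$$n=O(N\log^2N)\qquad\text{and}\qquad b=O(\log(NU))$$
such that $\mu$ can be computed, within the same time bound, from the average length of its optimal binary AIFV-$2$ code.
\end{thm}

The proof passes through an intermediate problem, which describes a stretch of levels that contains no complete node.

\begin{defn}
A \emph{chain problem} of length $D\ge2$ and range $R\ge1$ is given by convex functions $\alpha_d,\beta_d:\{-R,\ldots,R\}\to\mathbb{Z}$, for $1\le d\le D$. Its \emph{value} is the minimum of
$$\sum_{d=1}^D\bigl(\alpha_d(u_d)+\beta_d(z_d)\bigr)$$
over all integers $u_d,z_d\in[-R,R]$ that satisfy
\begin{equation}\label{eq:chain}
u_1=u_2=0,\qquad z_d=u_d+u_{d+1}-u_{d+2}\quad(1\le d\le D).
\end{equation}
Here $u_d=z_d=0$ for $d\notin\{1,\ldots,D\}$.
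\end{defn}

\subsection{From Three Arrays to a Chain Problem}

\begin{lem}\label{lem:chain}
In $N\log^{O(1)}(NU)$ time one can construct a chain problem with value $\mu$, length $O(\log N)$, range $O(N)$, and function values of $O(\log(NU))$ bits.
\end{lem}
\begin{proof}
Pad $A$ and $B$ with the value $6U$, pad $C$ with zeros, and replace $U$ by $6U$. This does not change $\mu$, so we may assume that $N=2^k$. Set $D=10k+4$ and $R=5N$.

Call a sequence $(u_1,\ldots,u_D)$ \emph{regular} if, for some integers $\sigma_0=0,\sigma_1,\ldots,\sigma_k$ and $\tau_0=0,\tau_1,\ldots,\tau_k$, it is the concatenation of the following blocks, in this order:
\begin{align*}
&(0,\ \sigma_j,\ \sigma_j,\ 2\sigma_j,\ 3\sigma_j)&&\text{for }j=0,1,\ldots,k-1;\\
&(0,\ \sigma_k,\ \tau_k,\ 0);\\
&(-1)^{k-1-j}\,(3\tau_j,\ -2\tau_j,\ \tau_j,\ -\tau_j,\ 0)&&\text{for }j=k-1,\ldots,1,0.
\end{align*}
Under \eqref{eq:chain}, regularity is equivalent to the vanishing of a fixed set of variables, which we call \emph{frozen}. They are the displayed zeros, all entries of the first and last blocks, and the $z_d$ for which $u_d,u_{d+1},u_{d+2}$ lie in a single block of length five.

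In a regular sequence, each $\sigma_j$ and each $\tau_j$ equals some $u_d$ up to a known sign. The two triples inside the middle block give variables $z_d$ equal to $\sigma_k-\tau_k$ and $\sigma_k+\tau_k$. The triples centred at the displayed zeros give variables $z_d$ equal to $3\sigma_j-\sigma_{j+1}$ and $\pm(3\tau_j-\tau_{j+1})$, for $0\le j<k$.

Set $\delta_j=\sigma_{j+1}-2\sigma_j$ and $\delta'_j=\tau_{j+1}-2\tau_j$, and let
\begin{align*}
\Psi={}&\sigma_k^2+\tau_k^2+(\sigma_k+\tau_k)^2+(\sigma_k-\tau_k)^2\\
&+\sum_{j=0}^{k-1}6^{k-j}\Bigl((3\sigma_j-\sigma_{j+1})^2+(3\tau_j-\tau_{j+1})^2\Bigr)-9\sum_{j=0}^{k-1}6^{k-1-j}(\delta_j+\delta'_j).
\end{align*}
By the previous paragraph, $\Psi$ can be written as a sum of convex functions of single variables $u_d$ and $z_d$. Its first line equals $3\sigma_k^2+3\tau_k^2$. Multiply the identity
$$\sigma_{j+1}^2+2(3\sigma_j-\sigma_{j+1})^2=6\sigma_j^2+3\delta_j^2$$
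by $3\cdot6^{k-1-j}$, sum over $j$, and do the same for $\tau$. The sums telescope, giving
$$\Psi=9\sum_{j=0}^{k-1}6^{k-1-j}\bigl(\delta_j(\delta_j-1)+\delta'_j(\delta'_j-1)\bigr).$$
So $\Psi=0$ if all $\delta_j,\delta_j'\in\{0,1\}$, and $\Psi\ge18$ otherwise. When $\Psi=0$, the $\delta_j$ and $\delta'_j$ are the binary digits of $\sigma_k$ and $\tau_k$. The pairs $(\sigma_k,\tau_k)$ that arise in this way are exactly those in $\{0,\ldots,N-1\}^2$. The corresponding sequences have $|u_d|\le3N/2$ and $|z_d|\le R$.

Extend the three arrays by zeros and take as objective
$$2U\Psi+A[\sigma_k]+B[\tau_k]+C[\sigma_k+\tau_k].$$
Each array is applied to a variable whose square appears with coefficient $2U$. That term has second difference $4U$, and an array has second differences at least $-4U$. So the objective is still a sum of convex functions of single variables. If $\Psi\ne0$, it is at least $36U-3U>\mu$. Its minimum over regular sequences is therefore $\mu$.

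Finally, let $\Lambda$ be one more than twice the sum of the maximum absolute values of the $2D$ functions defined so far. For each frozen variable, add $\Lambda$ times its absolute value to the objective. This preserves convexity and makes every irregular sequence worse than the all-zero sequence. All function values have $O(k+\log U)$ bits.
\end{proof}

\subsection{From a Chain Problem to a Code Tree}

From now on $x=3/7$. Define the \emph{size} of each position by
$$\kappa_{2d}=2^{-d},\qquad\kappa_{2d+1}=\tfrac34\,2^{-d}.$$
Divide the recurrence for $\varphi_{d+1}$ in \eqref{eq:phi} by $2^{d+1}$ and sum. For a type-$0$ tree and all sufficiently large $d$, this gives the Kraft-type inequality
\begin{equation}\label{eq:kraft}
1-\sum_i\kappa_{\pi_i}=2^{-d}\varphi_d\ge0.
\end{equation}

\begin{lem}\label{lem:embed}
Consider a chain problem with length $D$, range $R$ and value $\mu$, whose functions are bounded in absolute value by an integer $\Gamma\ge1$. In $R\,(D+\log(R\Gamma))^{O(1)}$ time one can construct a rational number $K$ and a set $Y$ of $O(RD^2)$ symbols, with positive integer weights of $O(D+\log(R\Gamma))$ bits, such that
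$$F_0(3/7;Y)=K+\tfrac{12}7\mu.$$
\end{lem}
\begin{proof}
We first choose weights for which many trees tie. We then break the ties using the objective of the chain problem.

\medskip\noindent\emph{A reference tree.}
Let $h$ be the least integer with $2^{h-1}\ge2R(D+2)$. Define a full type-$0$ tree $T^\circ$ as follows.
\begin{itemize}
\item All nodes on levels $0,\ldots,h-1$ are complete.
\item On level $h$, half of the nodes are complete and half are masters.
\item On each of the levels $h+1,\ldots,h+D+1$, exactly $2R$ nodes are leaves and the others are masters.
\item All nodes on levels $h+D+2$ and $h+D+3$ are leaves.
\end{itemize}
Levels $h+1$ and $h+2$ have $2^h$ and $2^{h-1}$ nodes. Each later level has $2R$ fewer nodes than the level two above it. So each of the positions $2h+2,\ldots,2h+2D+3$ holds at least $2R$ symbols. Let $Y$ be the set of symbols of $T^\circ$; its size $n'$ is $O(RD^2)$. Let $t^\circ$ be the profile of $T^\circ$. Its values $\varphi^\circ_d$ are zero for all $d\ge h+1$.

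Let $J=\{2h+3,\ldots,2h+2D+2\}$. Choose disjoint sets $Y_j\subseteq Y$, for $j\in J$, where $Y_j$ consists of $R$ symbols in position $j-1$ and $R$ symbols in position $j$.

\medskip\noindent\emph{Base weights.}
Set $H=h+D+4$ and
$$\lambda=\tfrac{48}7\,2^H,\qquad\theta_{2d+1}=4\cdot2^{H-d},\qquad\theta_{2d+2}=3\cdot2^{H-d}.$$
The $\theta_j$ are strictly decreasing, and $\gamma_j\theta_j=\lambda(\kappa_{j-1}-\kappa_j)$ for all $j\ge1$. Give each symbol of $Y_j$ the \emph{base weight} $\theta_j$. Give each other symbol in position $j$ of $T^\circ$ the base weight $(\theta_j+\theta_{j+1})/2$. All base weights are positive integers.

For a weight $w$, let $\rho_w(j)=wc_j+\lambda\kappa_j$, and call the positions minimizing $\rho_w$ \emph{preferred}. We have
$$\rho_w(j)-\rho_w(j-1)=\gamma_j(w-\theta_j).$$
So a symbol of $Y_j$ prefers exactly the positions $j-1$ and $j$. Every other symbol prefers only its position in $T^\circ$. By \eqref{eq:kraft}, the cost of any type-$0$ tree under the base weights $w_i$ satisfies
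$$\sum_iw_ic_{\pi_i}=\sum_i\rho_{w_i}(\pi_i)-\lambda\sum_i\kappa_{\pi_i}\ \ge\ \sum_i\min_j\rho_{w_i}(j)-\lambda.$$
Call a tree \emph{tight} if equality holds, that is, if all positions are preferred and $\varphi_d=0$ for large $d$. The tree $T^\circ$ is tight. Base costs are multiples of $1/7$, so the base cost of a tree that is not tight exceeds that of $T^\circ$ by at least $1/7$.

\medskip\noindent\emph{The chain constraints.}
Consider an assignment of preferred positions, with profile $t$, and let $\xi_j=t_j-t^\circ_j$. If $j\notin J$, then $\xi_j=0$. If $j\in J$, then exactly $R+\xi_j$ symbols of $Y_j$ are in position $j$, so $\xi_j$ can be any integer in $[-R,R]$. Rename these variables as
$$z_d=\xi_{2h+2d+1},\qquad u_d=\xi_{2h+2d+2}\qquad(1\le d\le D),$$
and set $\psi_d=\varphi_{h+2+d}-\varphi^\circ_{h+2+d}$. By \eqref{eq:phi}, $\psi_d=0$ for $d\le-2$, and
$$\psi_d=2\psi_{d-1}+z_d-(u_d+u_{d+1}-u_{d+2})\qquad(d\ge-1).$$
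In particular, $\psi_{-1}=u_1$ and $\psi_0=u_1+u_2$. Thus \eqref{eq:chain} holds if and only if $\psi_{-1}=\cdots=\psi_D=0$. In that case every $\psi_d$ is zero, so $\varphi=\varphi^\circ$ and, by Lemma \ref{lem:real}, the assignment is realized by a tight tree.

Let $\Pi=\psi_{-1}+\cdots+\psi_D$. This is a linear form in the $\xi_j$, with integer coefficients of $O(D)$ bits. In a tight tree, $\psi_d=\varphi_{h+2+d}\ge0$ for $d\ge-1$. So in a tight tree $\Pi$ is a nonnegative integer, which is zero exactly when \eqref{eq:chain} holds. Collect terms by variable to write
$$\sum_{d=1}^D\bigl(\alpha_d(u_d)+\beta_d(z_d)\bigr)+(4D\Gamma+1)\Pi=\sum_{j\in J}\Phi_j(\xi_j),$$
where each $\Phi_j$ is convex and integer valued. If $\Pi\ge1$, this quantity exceeds $2D\Gamma\ge\mu$. Its minimum over tight trees is therefore $\mu$.

\medskip\noindent\emph{Breaking the ties.}
For $1\le r\le2R$, give the $r$th symbol of $Y_j$ the \emph{perturbation}
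$$\eta_{j,r}=\frac{12}{7\gamma_j}\bigl(\Phi_j(r-R)-\Phi_j(r-R-1)\bigr).$$
The leading factor is $4$ or $3$, so $\eta_{j,r}$ is an integer. By convexity it is nondecreasing in $r$. All other symbols have perturbation $0$. Let $\eta=\sum_{j,r}|\eta_{j,r}|$ and $Z=30n'\eta+1$. The final weight of a symbol is $Z$ times its base weight, plus its perturbation. These weights are positive integers of the stated length.

In a full tree, the perturbations contribute at most $2n'\eta$ to the cost in absolute value. Since $Z/7>4n'\eta$, a full tree that is not tight costs more than $T^\circ$. So the minimum cost is attained by a tight tree.

In a tight tree, the perturbations of $Y_j$ contribute $c_{j-1}\sum_r\eta_{j,r}$, plus $\gamma_j$ times the sum of the perturbations of the $R+\xi_j$ symbols in position $j$. For given $\xi_j$, the latter term is smallest when these are the first $R+\xi_j$ symbols of $Y_j$. This can be arranged by permuting $Y_j$, and the term then equals $\frac{12}7\bigl(\Phi_j(\xi_j)-\Phi_j(-R)\bigr)$. The lemma follows with
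$$K=Z\cdot(\text{base cost of }T^\circ)+\sum_{j\in J}\Bigl(c_{j-1}\sum_r\eta_{j,r}-\tfrac{12}7\Phi_j(-R)\Bigr).$$
\end{proof}

\subsection{Fixing the Penalty}

In the coding problem the penalty is determined by the source. One additional symbol makes the envelopes meet at $3/7$.

\begin{lem}\label{lem:heavy}
Suppose that one symbol has probability $3/4$. Let $Y$ be the set of the other symbols and let $F=F_0(3/7;Y)$. Then the optimal binary AIFV-$2$ code has average length $23/28+F$.
\end{lem}
\begin{proof}
Let $\pi$ be the position of the heavy symbol. Note that deleting a symbol from a tree leaves a tree, with some unused nodes, in which all other symbols keep their positions.

In a type-$0$ tree, $\pi=0$ is impossible. If $\pi=1$, then $Y$ hangs from one node on level $2$, and the minimum cost is $9/28+1/2+F=23/28+F$. If $\pi=2$, then $Y$ hangs from one node on level $1$, and the cost is at least $3/4+1/4+F$. If $\pi\ge3$, the cost is at least $15/14+F$. Hence $F_0(3/7)=23/28+F$.

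In a type-$1$ tree with $\pi=0$, the minimum cost is $1/4+F$. If $\pi=1$, then $Y$ hangs from one node on level $1$ and one on level $2$. These fit below a single level-$0$ root, so the cost is at least $9/28+F$. If $\pi\ge2$, note that moving $Y$ down by one level makes it fit below a single level-$0$ root. The cost is then at least $3/4+(F-1/4)$. Hence $F_1(3/7)=1/4+F$.

By \eqref{eq:env}, $E_1(3/7)=1/4+F+4/7=23/28+F=E_0(3/7)$. Now apply Lemma \ref{lem:opt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Lemmas \ref{lem:chain} and \ref{lem:embed} give $n'=O(N\log^2N)$ positive integer weights, of $O(\log(NU))$ bits each, for which the minimum cost of a type-$0$ tree is $K+12\mu/7$. Let $W$ be their sum and let $b$ be the least integer with $2^b\ge16Wn'^2$. Divide the weights by $4W$. Round each one up or down to a multiple of $2^{-b}$, so that the sum stays $1/4$. The rounded values are positive. Add one symbol of probability $3/4$.

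By Lemma \ref{lem:heavy}, the optimal average length determines the minimum cost $F$ of a type-$0$ tree for the rounded weights. Rounding changes the cost of any full tree by at most $2n'^2\,2^{-b}$. Hence
$$\bigl|4WF-K-\tfrac{12}7\mu\bigr|\le\tfrac12,$$
and $\mu$ is the integer nearest to $\frac7{12}(4WF-K)$.
\end{proof}

The \emph{$(\min,+)$-convolution} of two sequences $A,B$ of length $N$ is the sequence of values $\min_{i+j=k}(A[i]+B[j])$, for $0\le k<N$. We use the following result of Cygan, Mucha, W\c{e}grzycki and W{\l}odarczyk \cite[Theorem 7 of the arXiv version]{CMWW}, obtained independently in \cite{BIS}. Suppose that, for integer sequences $A,B,C$ of length $N$, one can decide in time $T(N)$ whether $A[i]+B[j]\le C[i+j]$ for all $i+j<N$. Then $(\max,+)$-convolution, and by negation $(\min,+)$-convolution, can be computed in $O(T(\sqrt N)\,N\log N)$ time, up to factors polylogarithmic in the magnitude of the entries.

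\begin{cor}\label{cor:conv}
Let $0<\epsilon\le1$. Suppose that the average length of an optimal binary AIFV-$2$ code can be computed in $O(n^{2-\epsilon}b^{O(1)})$ time. Then the $(\min,+)$-convolution of two sequences of $N$ integers in $[-U,U]$ can be computed in $N^{2-\epsilon/2}\log^{O(1)}(NU)$ time.
\end{cor}
\begin{proof}
To solve the decision problem above, negate $A$ and $B$, extend $C$ with the value $2U$, and test whether $\mu\ge0$. By Theorem \ref{thm:reduction}, this takes $T(N)=N^{2-\epsilon}\log^{O(1)}(NU)$ time.
\end{proof}

\begin{Note}
Theorem \ref{thm:reduction} and Corollary \ref{cor:conv} use no complexity assumption. They become lower bounds only when combined with an assumption on the hardness of $(\min,+)$-convolution, and we make no such assumption here.
\end{Note}

\section{Conclusion and Future Directions}
\label{sec:conc}

This paper reduced the time needed to construct an optimal binary AIFV-$2$ code from $O(n^3b)$ to $O(n^2b)$, and the size of the dynamic programming table from cubic to quadratic. It also showed that lowering the exponent of $n$ further, with a polynomial dependence on $b$, is at least as hard as computing $(\min,+)$-convolution in truly subquadratic time. We do not know whether there is a reduction in the opposite direction.

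The factor $b$ in the number of operations comes entirely from the search for the penalty; Algorithm \ref{alg:dp} uses $O(n^2)$ arithmetic operations whatever the precision of the input. It would be interesting to find the penalty with a number of calls that is polylogarithmic in $n$ alone.

Another direction is the case $m>2$, for which the DP of \cite{GP22} takes $O(n^{m+2})$ time. Our saving for $m=2$ rests on two facts that share the threshold $1/3$: the penalty can be taken above it, and relaxed profiles can be repaired above it. For general $m$ the penalty is a vector in $[0,1]^{m-1}$ when $n\ge2^m-1$ \cite{GP24,DGZ}. Extending the method would require confining this vector to a smaller region, on which an analogue of Lemma \ref{lem:repair} holds.

\begin{thebibliography}{99}

\bibitem{YTH} H.~Yamamoto, M.~Tsuchihashi, and J.~Honda, ``Almost instantaneous fixed-to-variable length codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, pp.~6432--6443, 2015.

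\bibitem{HYH} W.~Hu, H.~Yamamoto, and J.~Honda, ``Worst-case redundancy of optimal binary AIFV codes and their extended codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, pp.~5074--5086, 2017.

\bibitem{HI} K.~Hashimoto and K.~Iwata, ``The optimality of AIFV codes in the class of 2-bit delay decodable codes,'' arXiv:2306.09671, 2023.

\bibitem{IY} K.~Iwata and H.~Yamamoto, ``A dynamic programming algorithm to construct optimal code trees of AIFV codes,'' in \emph{Proc. ISITA}, pp.~641--645, 2016.

\bibitem{GR} M.~J. Golin and G.~Rote, ``A dynamic programming algorithm for constructing optimal prefix-free codes with unequal letter costs,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, pp.~1770--1781, 1998.

\bibitem{GH} M.~Golin and E.~Harb, ``Polynomial time algorithms for constructing optimal binary AIFV-2 codes,'' arXiv:2001.11170, 2020. Journal version: \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~10, pp.~6269--6278, 2023.

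\bibitem{GHrmq} M.~Golin and E.~Harb, ``Speeding up the AIFV-2 dynamic programs by two orders of magnitude using range minimum queries,'' \emph{Theoret. Comput. Sci.}, vol.~865, pp.~99--118, 2021.

\bibitem{GP22} M.~J. Golin and A.~J.~L. Patupat, ``Speeding up AIFV-$m$ dynamic programs by $m-1$ orders of magnitude,'' in \emph{Proc. IEEE ISIT}, pp.~246--251, 2022.

\bibitem{GP24} M.~J. Golin and A.~J.~L. Patupat, ``The Markov-chain polytope with applications,'' arXiv:2401.11622, 2024.

\bibitem{DGZ} R.~H. Dolatabadi, M.~J. Golin, and A.~Zamani, ``Better algorithms for constructing minimum cost Markov chains and AIFV codes,'' arXiv:2405.06831, 2024.

\bibitem{LH} L.~L. Larmore and D.~S. Hirschberg, ``A fast algorithm for optimal length-limited Huffman codes,'' \emph{J. ACM}, vol.~37, no.~3, pp.~464--473, 1990.

\bibitem{LP} L.~L. Larmore and T.~M. Przytycka, ``Constructing Huffman trees in parallel,'' \emph{SIAM J. Comput.}, vol.~24, no.~6, pp.~1163--1169, 1995.

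\bibitem{BGLR} P.~Bradford, M.~J. Golin, L.~L. Larmore, and W.~Rytter, ``Optimal prefix-free codes for unequal letter costs: Dynamic programming with the Monge property,'' \emph{J. Algorithms}, vol.~42, no.~2, pp.~277--303, 2002.

\bibitem{SMAWK} A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor, and R.~Wilber, ``Geometric applications of a matrix-searching algorithm,'' \emph{Algorithmica}, vol.~2, pp.~195--208, 1987.

\bibitem{KP} D.~Kravets and J.~K. Park, ``Selection and sorting in totally monotone arrays,'' \emph{Math. Systems Theory}, vol.~24, pp.~201--220, 1991.

\bibitem{CMWW} M.~Cygan, M.~Mucha, K.~W\c{e}grzycki, and M.~W{\l}odarczyk, ``On problems equivalent to $(\min,+)$-convolution,'' \emph{ACM Trans. Algorithms}, vol.~15, no.~1, 2019. arXiv:1702.07669.

\bibitem{BIS} A.~Backurs, P.~Indyk, and L.~Schmidt, ``Better approximations for tree sparsity in nearly-linear time,'' in \emph{Proc. ACM-SIAM SODA}, 2017.

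\end{thebibliography}

\end{document}
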